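# ON THE NUMBER OF STEPS IN THE MARKOV CHAIN SIMULATION METHOD FOR REGULAR AND NONREGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

Aldous showed that order $r\epsilon^{-2}\log n$ steps of random walk suffice to estimate the average of a function on an $r$-regular graph with $n$ vertices and vertex expansion $\epsilon\le1$. For simple graphs we replace $\log n$ by $\log(1+\epsilon n/r)$. For estimates made from the walk, the new bound is best possible whenever $r\ge3$ and $1/n\le\epsilon\le1$, up to constant factors in $n$, $\epsilon$ and the number of steps. We also remove the assumption of regularity. The initial delay is then controlled by the largest average degree of a subgraph, and the subsequent sampling by the average degree of the whole graph. The maximum degree does not enter.

## 1. INTRODUCTION

Let $G=(V,\mathbb E)$ be a connected simple graph on $n\ge2$ vertices, with degrees $r_v=r(v)$, and let $(X_i)$ be simple random walk on $G$. For any $h:V\to R$ the ergodic theorem gives

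$$\frac{\sum_{i=1}^K h(X_i)/r(X_i)}{\sum_{i=1}^K 1/r(X_i)}\to\bar h\equiv n^{-1}\sum_v h(v)\quad\text{a.s.}\tag{1.1}$$

Thus one can average over a large combinatorial set by making local moves in it. Aldous [2] bounded the number of moves needed in terms of vertex expansion. Write $\partial S$ for the set of vertices outside $S$ having a neighbor in $S$. We say that $G$ has *expansion* $\epsilon$, where $0<\epsilon\le1$, if

$$|\partial S|\ge\epsilon|S|\quad\text{whenever }|S|\le n/2.\tag{1.2}$$

Put $h_2=n^{-1}\sum(h(v)-\bar h)^2$. An estimator has *accuracy* $1/L$ if its mean-square error is at most $h_2/L$ for every $h$ and every initial distribution. Throughout, $c$ and $C$ denote positive absolute constants, not always the same ones.

### 1.1. Regular Graphs

Let $G$ be $r$-regular, let $T$ be Poisson $(K_0)$ and independent of the walk, and put

$$A=K_1^{-1}\sum_{i=T+1}^{T+K_1}h(X_i).\tag{1.3}$$

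The main result of [2], its Theorem 5.1, takes $K_0=K_1=Lr(2+4\epsilon^{-2})\log n$ and obtains accuracy $\beta(L)$, where $\beta(L)\to0$. We shall obtain accuracy $C/L$, for $L\ge200$, with

$$K_0=K_1=\big\lceil L\,r\epsilon^{-2}\log(1+\epsilon n/r)\big\rceil.\tag{1.4}$$

We also give matching examples for all $r\ge3$ and all orders of magnitude of $n\ge r$ and $\epsilon\ge1/n$. When $\epsilon n\le r$, Eq. (1.4) is of order $Ln/\epsilon$, with no logarithm. When $n\ge(r/\epsilon)^2$ it has the same order as the bound of [2], which our examples therefore show to be optimal in that range.

### 1.2. Nonregular Graphs

The combinatorial examples which motivate [2] are generally not regular, and [2] indicates that the maximum degree $r^*$ should then be used. Write $r_*$ for the minimum degree, $\bar r$ for the average degree, and $d$ for the largest average degree of a subgraph. Then $r_*\le\bar r\le d\le r^*$, and $d$ can be bounded while $r^*$ is of order $n$. We shall obtain accuracy $1/L$, on every connected simple graph, in an expected number of steps at most

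$$C\epsilon^{-2}\{d\log(1+\epsilon n/r_*)+L\bar r\}.\tag{1.5}$$

Here $d$ cannot be replaced by $\bar r$. The estimator is a delayed form of Eq. (1.1) with randomized weights and a stopping rule. A slightly weaker bound holds for the delayed ratio itself, with a fixed sample size. The theorems are stated in Section 5.

## 2. EARLIER BOUNDS

Let $P$ be the transition matrix of the walk, $\lambda_2$ its second largest eigenvalue, and $\tau=1/(1-\lambda_2)$. On a regular graph, the argument of [2] calls for a delay of order $\tau\log n$ and a sample of order $L\tau$. See Rudolf [16] for refinements. Alon's inequality [4] gives $\tau\le Cr\epsilon^{-2}$. Since $P^2$ has trace $n/r$, the improved Cheeger inequality of Kwok *et al.* [13] also gives $\tau\le Cn/\epsilon$. So $\tau\le C\tau_0$, where $\tau_0=\min(r\epsilon^{-2},n/\epsilon)$.

The logarithm can be reduced in two ways. The profile methods of Morris and Peres [14] and Goel *et al.* [10] can use the fact that sets of fewer than $r/2$ vertices are left quickly. Alternatively, Hermon's bound [12] on uniform mixing can be combined with the hitting time bound of Oliveira and Peres [15]. The best delay we can assemble from these results has order

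$$\tau_0\log\big(2+\min(n/r,\ n/\sqrt{\tau_0})\big).\tag{2.1}$$

This can still be too large by a factor $\log n$. For $r=1/\epsilon=\sqrt n$ it gives $n^{3/2}\log n$, whereas Eq. (1.4) gives $n^{3/2}$.

For a nonregular graph one may add loops to make every degree $r^*$. If loops are not counted as steps, the sampling costs order $L\bar r\epsilon^{-2}$, but the bound for the delay remains $r^*\epsilon^{-2}\log n$. The conductance inequality of Sinclair and Jerrum [17] avoids $r^*$, at the price of a delay $d^2\epsilon^{-2}\log n$. Chierichetti and Haddadan [8] analyze the chain with loops for bounded $h$. They obtain order $L\bar r\,t_{\rm mix}$ queries, where $t_{\rm mix}$ is the mixing time of the lazy walk, and show that this is optimal in terms of those parameters. Under Eq. (1.2), the delay and the sampling cost in Eq. (1.5) are added rather than multiplied, and the delay is linear in $d$.

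## 3. NONASYMPTOTIC BOUNDS FOR THE DIRICHLET FORM

The proofs rest on two ideas.

*Idea 1.* In a simple graph of degree $r$, a function supported on $s\ge r$ vertices can be cut into order $s/r$ slices, each of which behaves like an indicator function. For indicators, Eq. (1.2) gives a bound linear in $\epsilon$. Approximation by step functions is also the idea behind [13]. We need a version for sets of every size and for unequal degrees.

*Idea 2.* Let the walk cross each edge at rate 1, so that the uniform distribution is stationary. The time needed then has a bound free of the large degrees, and the steps can be counted separately, using the level sets of the occupation measure.

This section deals with the first idea. Norms and inner products refer to counting measure. Put

$$\Delta g(v)=\sum_{w\sim v}(g(v)-g(w)),$$

$$D(f,g)=\langle f,\Delta g\rangle=\sum_{vw\in\mathbb E}(f(v)-f(w))(g(v)-g(w)),$$

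and $D(g)=D(g,g)$. Composing $g$ with a 1-Lipschitz function does not increase $D(g)$. If $g=\sum g_i$ and each $g_i$ is a nondecreasing function of $g$, then all $D(g_i,g_j)\ge0$, so

$$\sum_iD(g_i)\le D(g),\qquad D(g_i)\le D(g_i,g).\tag{3.1}$$

Write $Z(B)=\sum_{v\in B}1/r_v$. If $\phi$ vanishes outside $B$, then simplicity of $G$ and the Cauchy–Schwarz inequality give

$$D(\phi)\ge\sum r_v\phi(v)^2-\Big(\sum|\phi(v)|\Big)^2\ge(1-Z(B))\sum r_v\phi(v)^2.\tag{3.2}$$

**Lemma 3.1:** *Let $u:V\to[0,1]$ be supported on at most $n/2$ vertices, and suppose $Z(\{0<u<1\})\le1/2$. Then $\|u\|^2\le20\epsilon^{-1}D(u)$.*

**Proof:** Let $S=\{u>1/2\}$ and $\psi=u-1_S$. The function $|\psi|=\min(u,1-u)$ vanishes outside $\{0<u<1\}$. By Eq. (3.2),

$$\sum r_v\psi(v)^2\le2D(|\psi|)\le2D(u).$$

Hence $\|\psi\|^2\le2D(u)$ and $D(\psi)\le2\sum r_v\psi(v)^2\le4D(u)$. By Eq. (1.2),

$$\epsilon|S|\le D(1_S)\le\big(D(u)^{1/2}+D(\psi)^{1/2}\big)^2\le9D(u).$$

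So $\|u\|\le|S|^{1/2}+\|\psi\|\le(3+\sqrt2)(D(u)/\epsilon)^{1/2}$. ∎

**Proposition 3.1:** *If $g\ge0$ vanishes outside a set $S$ with $|S|\le n/2$, then*

$$\|g\|^2\le\min\big(6\epsilon^{-2},\ 80\epsilon^{-1}Z(S)\big)\,D(g).$$

**Proof:** The first bound is essentially Alon's, and we recall the argument of Bobkov *et al.* [6]. Let $Mg(v)$ be the maximum of $g$ over $v$ and its neighbors. Applying Eq. (1.2) to the level sets of $g$ gives $\|Mg\|^2\ge(1+\epsilon)\|g\|^2$. Each nonzero value $Mg(v)-g(v)$ is the increment along an edge whose lower endpoint is $v$, so $\|Mg-g\|^2\le D(g)$. Therefore

$$D(g)\ge(\sqrt{1+\epsilon}-1)^2\|g\|^2\ge\epsilon^2\|g\|^2/6.$$

For the second bound assume $g\ne0$. If $Z(S)\le1/2$, then Eq. (3.2) gives $\|g\|^2\le2Z(S)D(g)$, because $r_v\ge1/Z(S)$ on $S$.

Suppose instead that $Z(S)>1/2$. Put $a_0=\max g$. Given $a_i>0$, let $a_{i+1}$ be the least $a\ge0$ with $Z(\{a<g<a_i\})\le1/2$. Then $a_{i+1}<a_i$, and if $a_{i+1}>0$ then $Z(\{a_{i+1}\le g<a_i\})>1/2$. These last sets are disjoint subsets of $S$. So $a_m=0$ for some $m\le2Z(S)+1\le4Z(S)$.

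Write $g=\sum_{i<m}g_i$, where $g_i=\min((g-a_{i+1})_+,\,a_i-a_{i+1})$. Lemma 3.1 applies to each $g_i/(a_i-a_{i+1})$, and Eq. (3.1) gives

$$\|g\|^2\le m\sum\|g_i\|^2\le20m\epsilon^{-1}D(g).\qquad∎$$

Define

$$\sigma_s=\frac1{\epsilon^2+\epsilon r_*/s},\qquad\sigma=\frac1{\epsilon^2+\epsilon/Z(V)},\qquad\ell=\log(1+\epsilon n/r_*).\tag{3.3}$$

Since $1\le Z(V)\le n/r_*$ and $x/(1+x)\le\log(1+x)$, we have

$$1/2\le\sigma\le\sigma_n\le\epsilon^{-2}\min(1,\ell).\tag{3.4}$$

Combining the two bounds of Proposition 3.1,

$$\|g\|^2\le100\min(\sigma_s,\sigma)D(g)\quad\text{if }g\ge0\text{ and }|\operatorname{supp}g|\le\min(s,n/2).\tag{3.5}$$

To bring in the degrees, let $e(S)$ be the number of edges inside $S$. For $0\le x\le y$ we have $x^2+y^2\le3x^2+2(y-x)^2$. Summing over edges gives, for $u\ge0$,

$$\sum r_vu(v)^2\le3\int_0^\infty e(\{u^2>a\})\,da+2D(u).\tag{3.6}$$

**Corollary 3.1:** *Put $\hat\tau=2+150d\sigma$. If $m$ is a median of $g:V\to R$ under the uniform distribution, then*

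$$\|g-m\|^2\le100\sigma D(g),\qquad\sum r_v(g(v)-m)^2\le\hat\tau D(g).$$

*Consequently the nonzero eigenvalues of $\Delta$ are at least $1/(100\sigma)$, and $\tau\le\hat\tau$.*

**Proof:** For the first inequality apply Eq. (3.5) to the positive and negative parts of $g-m$, and use Eq. (3.1). For the second apply Eq. (3.6) to $|g-m|$, using $e(S)\le d|S|/2$. The eigenvalue bounds follow from the variational principle, since a variance is at most the second moment about $m$. ∎

## 4. SAMPLE AVERAGES, DELAYS AND STEP COUNTS

Let $(Y_t)$ be the continuous-time chain with transition kernel $p_t=e^{-t\Delta}$. It follows the path of $(X_i)$, holding at $v$ for an exponential time of mean $1/r_v$. Its stationary distribution is uniform, while that of $(X_i)$ is $\pi(v)=r_v/(n\bar r)$. We begin with the usual spectral calculation, as in Proposition 4.1 of [2].

**Proposition 4.1:** *Suppose $\bar h=0$.*

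i. *If $Y_0$ is uniform, then $E\big(\int_0^th(Y_s)\,ds\big)^2\le200\sigma th_2$.*

ii. *If $X_0$ has distribution $\pi$, then $E\big(\sum_{i=1}^Kh(X_i)/r(X_i)\big)^2\le200\sigma Kh_2/\bar r$.*

**Proof:** By Corollary 3.1, $Eh(Y_0)h(Y_s)\le e^{-s/(100\sigma)}h_2$, and (i) follows by integration.

For $-1\le\lambda<1$ we have $\sum_{i,j=1}^K\lambda^{|i-j|}\le2K/(1-\lambda)$. For $\lambda\ge0$ this is a geometric series bound. For $\lambda<0$, grouping by $|i-j|$ gives $K$ plus an alternating series with nonpositive sum.

Now $\varphi(v)=h(v)/r_v$ has mean zero under $\pi$. Let $\psi$ be the solution of $\Delta\psi=h$ with sum zero, so that $(I-P)\psi=\varphi$. Expanding in eigenfunctions of $P$ bounds the expectation in (ii) by

$$2K\sum_v\pi(v)\varphi(v)\psi(v)=\frac{2K\langle h,\psi\rangle}{n\bar r}\le\frac{200\sigma Kh_2}{\bar r}.\qquad∎$$

The next result is the source of the smaller logarithm. The passage from Eq. (3.5) to a bound on $p_t$ is the method of Grigor'yan [11], adapted to finite chains in [10].

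**Proposition 4.2:** *If $t\ge200\epsilon^{-2}\ell$, then $p_t(v,w)\le8/n$ for all $v,w$.*

**Proof:** Fix $v$, and write $f_t=p_t(v,\cdot)$ and $u(t)=\|f_t\|^2$. Then $u'=-2D(f_t)\le0$. The function $g=(f_t-u/4)_+$ is supported on at most $4/u$ vertices. Also $g^2\ge f_t^2-uf_t/2$, so $\|g\|^2\ge u/2$. As long as $u\ge8/n$, Eq. (3.5) gives

$$-u'\ge2D(g)\ge\frac{u}{100}\Big(\epsilon^2+\frac{\epsilon r_*u}4\Big).$$

In terms of $y=1/u$ this reads $y'\ge(\epsilon^2y+\epsilon r_*/4)/100$. So, as long as $y\le n/8$,

$$y(t)\ge\frac{r_*}{4\epsilon}\big(e^{\epsilon^2t/100}-1\big).$$

At $t=100\epsilon^{-2}\ell$ the right side equals $n/4$. Hence $u\le8/n$ from that time onward. Finally, $p_{2t}(v,w)\le\|p_t(v,\cdot)\|\,\|p_t(w,\cdot)\|$. ∎

We now count steps. Before it mixes, $Y$ may jump much faster than at the average rate $\bar r$. The total excess turns out to have a bound independent of time. Let $d_k$ be the largest average degree of a subgraph with exactly $2^k$ vertices, and put

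$$W=\sum_{k:\ 2\le2^k\le n}d_k\,\sigma_{2^k}.\tag{4.1}$$

**Proposition 4.3:** *From any initial distribution, the expected number $J(t)$ of jumps of $Y$ during $[0,t]$ satisfies*

$$J(t)\le3\bar rt+300W+\tfrac12\log n.\tag{4.2}$$

*Moreover,*

$$W\le\epsilon^{-2}\min\big(2d\ell,\ 6|\mathbb E|^{1/2}\big).\tag{4.3}$$

The use of level sets below resembles the resistance estimate of Benjamini and Kozma [5].

**Proof:** We may fix the starting vertex. Let $f_s$ be the distribution of $Y_s$, and let $\Gamma=\int_0^tf_s\,ds$. Then

$$J(t)=\sum r_v\Gamma(v),\qquad\sum\Gamma(v)=t,\qquad\Delta\Gamma=f_0-f_t.$$

Writing $S_a=\{\Gamma>a\}$, Eq. (3.6) gives

$$J(t)\le3\int_0^\infty e(S_a)\,da+2D(\sqrt\Gamma).\tag{4.4}$$

Consider the last term. The entropy $-\sum f_s\log f_s$ lies in $[0,\log n]$ and has derivative $D(f_s,\log f_s)$ for $s>0$. The triangle inequality in $L^2[0,t]$ and the elementary inequality $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ give

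$$D(\sqrt\Gamma)\le\int_0^tD(\sqrt{f_s})\,ds\le\frac14\int_0^tD(f_s,\log f_s)\,ds\le\frac14\log n.$$

Next consider the integral in Eq. (4.4). Since $\int_0^\infty|S_a|\,da=t$, the levels with $|S_a|>n/2$ have measure at most $2t/n$. They contribute at most $2t|\mathbb E|/n=\bar rt$. Levels with $|S_a|\le1$ contribute nothing. The remaining levels are covered by the sets

$$I_k=\{a\ge0:\ 2^{k-1}<|S_a|\le\min(2^k,n/2)\},\qquad 2\le2^k\le n.$$

A nonempty $I_k$ is an interval $[\alpha,\beta)$. Put $g=\min((\Gamma-\alpha)_+,\beta-\alpha)$. This function is supported on $S_\alpha$ and equals $\beta-\alpha$ at more than $2^{k-1}$ vertices. By Eq. (3.1),

$$D(g)\le D(g,\Gamma)=\langle g,f_0-f_t\rangle\le\beta-\alpha.$$

So Eq. (3.5) yields $2^{k-1}(\beta-\alpha)\le100\sigma_{2^k}$. On $I_k$ we have $e(S_a)\le2^{k-1}d_k$, and therefore $I_k$ contributes at most $100d_k\sigma_{2^k}$. This proves Eq. (4.2).

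For Eq. (4.3), put $x=\epsilon2^k/r_*$. Then

$$\epsilon^2\sigma_{2^k}=\frac x{1+x}\le2\log\frac{1+x}{1+x/2}.$$

The sum over $k$ telescopes to at most $2\ell$, and $d_k\le d$. For the other bound, use $\sigma_{2^k}\le\epsilon^{-2}$ and $d_k\le\min(2^k,2^{1-k}|\mathbb E|)$, and sum two geometric series. ∎

To treat a fixed sample size we must also control the denominator in Eq. (1.1). We use the eigenvalue method for large deviations (see, e.g., Gillman [9]).

**Proposition 4.4:** *If $X_0$ has distribution $\pi$, then*

$$P\Big(\sum_{i=1}^K\frac1{r(X_i)}\le\frac K{8\bar r}\Big)\le2e^{-K/(12\hat\tau)}.$$

**Proof:** Let $\theta=2\bar r/\hat\tau$ and $Q(v,w)=P(v,w)r_v/(r_v+\theta)$. This matrix is self-adjoint for the weights $r_v+\theta$. Let $\rho$ be its Perron eigenvalue and $g>0$ the corresponding eigenvector. Then

$$(1-\rho)\sum(r_v+\theta)g(v)^2=D(g)+\theta\|g\|^2.$$

A median $m$ of $g$ satisfies $nm^2\le2\|g\|^2$. So by Corollary 3.1,

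$$\sum r_vg(v)^2\le2\hat\tau D(g)+2n\bar rm^2\le2\hat\tau\big(D(g)+\theta\|g\|^2\big).$$

Thus $1/(1-\rho)\le2\hat\tau+1\le3\hat\tau$. Since $e^{-\theta/r_v}\le r_v/(r_v+\theta)$,

$$E\exp\Big(-\theta\sum_{i=1}^K\frac1{r(X_i)}\Big)\le\sum_v\frac{r_v+\theta}{n\bar r}(Q^K1)(v)\le\Big(1+\frac\theta{\bar r}\Big)\rho^K\le2e^{-K/(3\hat\tau)}.$$

Markov's inequality finishes the proof, because $\theta K/(8\bar r)=K/(4\hat\tau)$. ∎

## 5. THE COST OF SIMULATION

### 5.1. Upper Bounds

In the next three theorems $G$ is a connected simple graph satisfying Eq. (1.2). The quantities $\sigma$, $\ell$ and $W$ are defined by Eqs. (3.3) and (4.1). The function $h$ and the initial distribution are arbitrary.

**THEOREM 5.1:** *Suppose $G$ is $r$-regular and $K_0\ge200\,r\epsilon^{-2}\log(1+\epsilon n/r)$. Then the average in Eq. (1.3) satisfies*

$$E(A-\bar h)^2\le1600\,r\sigma h_2/K_1,\qquad\text{where }r\sigma\le\min(r\epsilon^{-2},n/\epsilon).$$

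*In particular, for $L\ge200$ the choice in Eq. (1.4) gives accuracy $1600/L$.*

**Proof:** Since $\Delta=r(I-P)$, the vertex $X_T$ is distributed as $Y_{K_0/r}$. By Proposition 4.2 its distribution is at most 8 times uniform. Condition on $X_T$ and apply Proposition 4.1(ii) to $h-\bar h$. The last assertion follows from Eq. (3.4). ∎

**THEOREM 5.2:** *Let $G$ have arbitrary degrees. For $t_0\ge200\epsilon^{-2}\ell$ and $t_1>0$, put*

$$A^*=t_1^{-1}\int_{t_0}^{t_0+t_1}h(Y_t)\,dt.$$

*Then $E(A^*-\bar h)^2\le1600\sigma h_2/t_1$, and the expected number of steps used is at most $4\bar r(t_0+t_1)+300W$. In particular, accuracy $1/L$ is achieved in an expected number of steps at most*

$$800\,\bar r\epsilon^{-2}\ell+300W+6400L\bar r\sigma\ \le\ \epsilon^{-2}(1400\,d\ell+6400L\bar r).\tag{5.1}$$

**Proof:** The error bound follows from Propositions 4.2 and 4.1(i), by conditioning on $Y_{t_0}$. Bernoulli's inequality gives

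$$\bar r\epsilon^{-2}\ell\ge(r_*/\epsilon)\log(1+\epsilon n/r_*)\ge\log(1+n).$$

So the last term in Eq. (4.2) is at most $\bar rt_0$, and the step count follows. For Eq. (5.1) take $t_0=200\epsilon^{-2}\ell$ and $t_1=1600L\sigma$, and use Eq. (4.3). ∎

**THEOREM 5.3:** *Let $G$ have arbitrary degrees. Let $\hat A$ be the ratio in Eq. (1.1) with both sums taken over $T<i\le T+K_1$, where $T$ is as in Eq. (1.3). If $K_0,K_1\ge48(2+150d\sigma)\log n$, then*

$$E(\hat A-\bar h)^2\le C\bar r\sigma h_2/K_1.$$

**Proof:** Assume $\bar h=0$. We have $\tau\le\hat\tau$ and $\min\pi\ge n^{-2}$. So the spectral expansion, as in Eq. (4.8) of [2], gives

$$P(X_T=w)\le(1+n^2e^{-K_0/\hat\tau})\pi(w)\le2\pi(w).$$

It is therefore enough to treat the stationary walk.

By Proposition 4.1(ii), the event that the denominator exceeds $K_1/(8\bar r)$ contributes at most $C\bar r\sigma h_2/K_1$ to $E\hat A^2$. On the complementary event use $\hat A^2\le\max h^2\le nh_2$. The number $e^{-K_1/(24\hat\tau)}$ is at most $n^{-2}$ and also at most $24\hat\tau/K_1$. So by Proposition 4.4 this event contributes at most $48\hat\tau h_2/(nK_1)$. Since $\hat\tau\le154n\sigma$ and $\bar r\ge1$, the result follows. ∎

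### 5.2. Lower Bounds

By a *walk estimator* we mean any procedure which follows $(X_i)$, sees $h$ only at the vertices visited, and at some stopping time reports an estimate. It may use extra randomness and complete knowledge of $G$. Its *cost* is the supremum, over $h$ and the initial distribution, of the expected number of steps.

**THEOREM 5.4:** *Let $3\le r\le N$ be integers, and let $1/N\le\epsilon\le1$. There is a simple $r$-regular graph, with $N\le n\le CN$ vertices and expansion $c\epsilon$, on which the following hold.*

i. *Every walk estimator of accuracy $1/20$ has cost at least $c\,r\epsilon^{-2}\log(1+\epsilon N/r)$.*

ii. *For uniform $X_0$, some nonconstant $h$, and all $K_0,K_1$,*

$$E(A-\bar h)^2\ge c\,h_2\min\{1,\ K_1^{-1}\min(r\epsilon^{-2},N/\epsilon)\}.$$

The proof uses two lemmas and two examples. The examples are versions of the familiar necklace of cliques and stretched expander (compare [3] and [15]). For $U\subset V$ let $\zeta$ be the number of steps before the walk enters $U$, and put $t_U=\max_vE_v\zeta$.

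**Lemma 5.1:** *If $n/8\le|U|<n$, then every walk estimator of accuracy $1/20$ has cost at least $t_U/16$.*

**Proof:** Let $t=\lfloor t_U/4\rfloor$ and $p=\max_vP_v(\zeta>t)$. If $t=0$ then $p=1$. Otherwise the Markov property gives $(1-p)t_U\le t$. In either case $p\ge3/4$. Start at a vertex attaining $p$.

Suppose the cost is less than $t_U/16$. Run the estimator on $h=1_U$ and on $h=-1_U$ with the same randomness. By Markov's inequality, with probability at least $1/2$ the first run stops before entering $U$. On that event the two reports agree. So one of the two mean-square errors is at least $\frac12(|U|/n)^2\ge h_2/16$, a contradiction. ∎

Say that a graph $H$ has *edge expansion* $c_0$ if at least $c_0|B|$ edges leave each set $B$ containing at most half its vertices. There is an absolute $c_0>0$ for which such cubic graphs exist on every even number $M\ge4$ of vertices. For large $M$ see Bollobás [7]; for bounded $M$ any connected cubic graph will do.

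**Lemma 5.2:** *Let $H$ have degrees at most 4 and edge expansion $c_0$. Form $F$ by replacing each edge with a connected piece containing its two ends, and possibly attaching one further connected piece at each vertex. Suppose the pieces have at most $6j$ vertices and meet only at vertices of $H$, and that $F$ has degrees at most 5. Then $|\partial S|\ge c_1|S|/j$ whenever $|S|\le\frac23|F|$, where $c_1>0$ depends only on $c_0$.*

**Proof:** Suppose $b$ edges leave $S$. One of $S$ and its complement, call it $B$, contains at most half the vertices of $H$, and hence at most $b/c_0$ of them. A piece meeting $B$ contains either one of those vertices or one of the $b$ edges. So $|S|/2\le|B|\le6j(b+5b/c_0)$, while $|\partial S|\ge b/5$. ∎

**Example 5.1** ($\epsilon N<r$): Put $m=8\lceil N/r\rceil$ and $k=\lceil\epsilon N/2\rceil$, so that $k\le(r+1)/2$. Arrange $m$ copies of the complete graph on $r+1$ vertices in a circle. In each copy delete $k$ disjoint edges $x_ly_l$, and join $y_l$ to the vertex $x_l$ of the next copy. The graph is $r$-regular, and $N\le n\le CN$.

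After removal of fewer than $k$ vertices, each copy retains at least three vertices and is connected, and consecutive copies remain joined. Hence $|\partial S|\ge k$ for $0<|S|\le n/2$. So the graph has expansion $2k/n\ge c\epsilon$.

Let $g=\min(i,m/2-i)$ on copy $i$ for $0\le i\le m/2$, and let $g=0$ elsewhere. Then $D(g)=km/2$ and $\|g\|^2\ge crm^3$, so

$$r\|g\|^2/D(g)\ge cN/\epsilon.\tag{5.2}$$

Take $U=\{g=0\}$, so that $|U|\ge n/2$. The restriction of $P$ to $V\setminus U$ has Perron eigenvalue $\rho\ge1-D(g)/(r\|g\|^2)$. Starting from the normalized Perron vector, $\zeta$ has mean $1/(1-\rho)$. Therefore

$$t_U\ge cN/\epsilon\ge c\,r\epsilon^{-2}\log(1+\epsilon N/r).$$

Also $\|g-\bar g\|^2\ge\|g\|^2/2$, so Eq. (5.2) gives $\tau\ge cN/\epsilon$.

**Example 5.2** ($\epsilon N\ge r$): Put $j=\lceil1/\epsilon\rceil$ and $M=16\lceil\epsilon N/r\rceil$, and let $H$ be a cubic graph on $M$ vertices with edge expansion $c_0$. A *diamond* is a complete graph on four vertices with one edge deleted. Replace each edge of $H$ by a chain of $j$ diamonds and $j+1$ connecting edges, so as to obtain a cubic graph $F$. Let $G$ be the Cartesian product of $F$ with the complete graph on $q=r-2$ vertices. Then $G$ is $r$-regular, and $n=qM(6j+1)$ lies between $N$ and $CN$.

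Let $|S|\le n/2$, and let $S'$ be the projection of $S$ on $F$. Then $|\partial S|\ge q|S'|-|S|$. So either $|\partial S|\ge|S|/3$ or $|S'|\le\frac23|F|$. In the latter case Lemma 5.2 applies in each of the $q$ copies of $F$. Thus $G$ has expansion $c\epsilon$.

The $F$-coordinate of the walk moves with probability $3/r$ at each step, and its moves form simple random walk on $F$. A chain has $6j+1$ edges and resistance $2j+1$. Apply the commute time identity [3, Chapter 3] to three chains in parallel. By symmetry, the passage from a vertex of $H$ to a different vertex of $H$ takes $(6j+1)(2j+1)$ moves on average.

Put $R=\lfloor\log_2(M/8)\rfloor\ge1$, and fix $o\in H$. At most $3\cdot2^R$ chains have an end at $H$-distance less than $R$ from $o$, and they cover at most half of $F$. Let $U$ consist of the vertices of $G$ not lying over these chains. To reach $U$ from a vertex over $o$ requires at least $R$ passages. Hence

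$$t_U\ge4rj^2R\ge c\,r\epsilon^{-2}\log(1+\epsilon N/r).$$

Finally, let $g$ equal $\min(i,j+1-i)$ over the $i$th diamond of one chain, and zero elsewhere. As in Example 5.1, this test function gives $\tau\ge crj^2$.

**Proof of Theorem 5.4:** Part (i) follows from Lemma 5.1 and the two examples. For (ii), let $h$ be an eigenfunction for $\lambda_2=1-1/\tau$. The graphs are not complete, so $\lambda_2\ge0$ by interlacing. Since $\lambda_2^i\ge1/2$ for $0\le i\le\tau/2$,

$$EA^2=h_2K_1^{-2}\sum_{i,i'=1}^{K_1}\lambda_2^{|i-i'|}\ge c\,h_2\min(1,\tau/K_1).$$

Now insert the lower bounds for $\tau$. ∎

The last example shows that the term $W$ in Theorem 5.2 is needed for many different degree distributions.

**Example 5.3:** Let $j\ge2$ be a power of 2, let $R\ge2$, and let $b_0\ge\dots\ge b_{R-1}\ge1$ be any integers. Form $H$ from the binary tree of depth $R$ by placing on its leaves a cubic graph of edge expansion $c_0$.

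Then $H$ has edge expansion $c$. Indeed, suppose $b$ edges leave a set which contains $x\le2^{R-1}$ leaves and $y$ internal vertices. Then $x\le b/c_0$, and counting children gives $2y\le x+y+b$. So $x+y\le Cb$, and this applies to one side of every cut.

Replace each edge of $H$ by a path of length $j$, and hang a path of $j$ new vertices from each vertex of $H$. For $i<R$, let $V_i$ consist of the $j2^i$ new vertices hanging at depth $i$. Superimpose on $V_i$ a regular graph of degree $\delta_i=\min(b_i,j2^i-1)$, merging repeated edges. Adding edges preserves vertex expansion, so by Lemma 5.2 the resulting graph has expansion $\epsilon=c/j$.

Let $U$ consist of the leaves, the paths joining them, and the paths hanging from them. Then $|U|\ge j2^R\ge n/6$. Start $Y$ at the root $o$, and let $\Gamma(v)$ be the mean time spent at $v$ before entering $U$. This is the unique function vanishing on $U$ with $\Delta\Gamma=1_{\{o\}}$ off $U$.

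Before the regular graphs are superimposed, $\Gamma$ takes the constant value $j\sum_{l=i+1}^R2^{-l}\ge j2^{-i-1}$ on $V_i$. Edges inside $V_i$ therefore leave $\Gamma$ unchanged, and

$$t_U\ge\sum_vr_v\Gamma(v)\ge\tfrac12j^2\sum_{i<R}\delta_i.\tag{5.3}$$

On the other hand, $d_k\le5+\delta_0$ when $2^k<j$, and the corresponding $\sigma_{2^k}$ sum to at most $j/\epsilon$. When $2^k=j2^i$ with $i\ge0$, we have

$$d_k\le5+\delta_i+\sum_{l<i}2^{l-i}\delta_l,$$

where $\delta_i=0$ for $i\ge R$. Only $i\le R+2$ occur. Thus $W\le Cj^2\sum\delta_i$. By Eq. (5.3) and Lemma 5.1, every walk estimator of accuracy $1/20$ has cost at least $cW$.

In particular, take $b_i=b$ for $i<R/2$ and $b_i=1$ otherwise, with $R$ large in terms of $b$. Then $\bar r\le7$, $b\le d\le b+5$ and $\ell\le CR$, and the cost is at least $c\,d\epsilon^{-2}\ell$. So $d$ cannot be replaced by $\bar r$ in Eq. (1.5).

## 6. MISCELLANEOUS REMARKS

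i. The procedure of Theorem 5.2 can be run with no advance knowledge of the degrees. Take $t_0=200\epsilon^{-2}\log(1+\epsilon n)$ and $t_1=1600L\epsilon^{-2}$. The expected number of steps is polynomial whenever $\log n$, $1/\epsilon$, $d$ and $L$ are, even if $r^*$ is exponential.

ii. Every connected graph has expansion $2/n$. Our delays then become $O(n^2)$ for regular graphs and $O(n^3)$ in general, which are the classical worst-case orders [3]. For regular graphs with no expansion hypothesis, the asymptotically largest value of $\tau$ was recently determined [1], [18]. We have not tried to optimize our constants.

iii. Simplicity of the graph is the essential hypothesis in Eq. (3.2), and Theorem 5.1 needs it. Consider a cycle padded with loops so that each of the two proper moves has probability $1/r$. It has expansion of order $1/n$, but $\tau$ is of order $rn^2$.

iv. The lower bounds concern estimates made along the walk. When $n$ is small compared with the bounds above, a systematic search of $V$ can be cheaper.
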